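# The Error Exponent of State Evolution for Amplitude Based Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the $\ell_2$-regularized amplitude loss for recovering a complex signal from phaseless Gaussian measurements, with $m,n\to\infty$ and $m/n\to\delta>2$. Ma, Xu and Maleki designed the message passing algorithm AMP.A for this problem and analyzed its state evolution (SE). We determine how accurately the SE fixed point near the signal describes the optimization problem itself. We assume that the regularization $\mu$ and the noise level $\sigma_w$ are small and not both zero, and that noisy amplitudes are clipped at zero. The normalized minimum then exceeds the SE prediction by $\exp(-(3+o(1))\Lambda)$ for an explicit $\Lambda$. Without noise $\Lambda=(\delta-2)^4/(4\delta^2\mu^2)$, and without regularization $\Lambda=(1-\sqrt{2/\delta})^2/(2\sigma_w^2)$. Two consequences hold in the same regime: (i) the SE gives the mean square error of the global minimizer to every order in $(\mu,\sigma_w)$; (ii) when the SE of AMP.A converges to this fixed point, the iterates neither converge nor attain the minimum.

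## 1. Motivation

In phase retrieval, a signal $\boldsymbol x_*\in\mathbb C^n$ is observed through the amplitudes
$$y_a=\big(|(\boldsymbol{Ax}_*)_a|+w_a\big)_+,\qquad a=1,\dots,m. \tag{1}$$
Here $\|\boldsymbol x_*\|_2^2=n$, and the $A_{ai}\sim\mathcal{CN}(0,1/m)$ and $w_a\sim\mathcal N(0,\sigma_w^2)$ are independent. Negative readings are set to zero. A popular estimator minimizes the non-convex function
$$F(\boldsymbol x)=\sum_{a=1}^m\big(y_a-|(\boldsymbol{Ax})_a|\big)^2+\frac\mu2\|\boldsymbol x\|_2^2,\qquad\mu\ge0. \tag{2}$$
For $\mu=0$, its error is known up to constant factors when $m/n$ is large [18].

Ma, Xu and Maleki [1,2] obtained sharp constants by studying AMP.A, an algorithm derived from (2). In the noiseless case its SE reaches the signal from weakly correlated starts if $\delta>\delta_{\rm AMP}=64/\pi^2-4$, and from nearby starts if $\delta>\delta_{\rm global}=2$. For $\delta>\delta_{\rm AMP}$, its noise sensitivity is $4/(1-2/\delta)$. They motivate the regularizer by continuation, in which AMP.A would track the global minimizer as $\mu$ decreases.

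For convex problems such as the LASSO, results of this kind can be strengthened: message passing converges, and its SE describes the optimizer exactly [3]. This suggests three questions about (2).

- **Q.1** How far is the SE prediction from the true minimum?
- **Q.2** Does the noise sensitivity formula describe the global minimizer, even for $\delta\le\delta_{\rm AMP}$?
- **Q.3** Does AMP.A solve (2) when $\mu$ and $\sigma_w$ are small?

The closest general result is due to Vilucchio et al. [17]. For real non-convex models, they prove that the SE prediction is exact under weak convexity and the replicon condition of de Almeida and Thouless [6]. Montanari and Saeed [8] obtain exact asymptotics for a class of smooth losses at large sampling ratios. Montanari and Zhou [9] study a conjectured Parisi formula beyond the replicon condition, and a variational formula has been obtained for the spherical perceptron with bounded potentials [10].

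These results do not answer Q.1. The amplitude loss is not weakly convex, and its replicon integral is infinite. A similar divergence is known in physics for two-component spin glasses in a random field at zero temperature [13]. One therefore expects the SE to be inexact, as Toninelli [16] proved for the replica symmetric formula of the Sherrington–Kirkpatrick model. However, the divergence does not tell us the size of the error.

In this paper we answer Q.1 for small $(\mu,\sigma_w)$ by a lower bound and a construction whose exponents match, including the constant. The answers to Q.2 and Q.3 follow from these bounds.

## 2. AMP.A and its state evolution

Write $\hat p=p/|p|$, with $\hat0=1$, and let $g(p,y)=y\hat p-p$. Starting from $\boldsymbol p^0=\boldsymbol{Ax}^0$, the algorithm of [1] can be written as
$$\boldsymbol x^{t+1}=\delta\theta_t\big[d_t\boldsymbol x^t+\boldsymbol A^{\rm H}g(\boldsymbol p^t,\boldsymbol y)\big],\qquad \boldsymbol p^{t+1}=\boldsymbol{Ax}^{t+1}-\theta_t\,g(\boldsymbol p^t,\boldsymbol y). \tag{3}$$
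A continuation schedule $(\mu_t)$ determines the step sizes through
$$\frac1{\delta\theta_t}=d_t+\mu_t\big(\tau_t+\tfrac12\big),\qquad \tau_{t+1}=\theta_t\big(\tau_t+\tfrac12\big).$$
In [1], $-d_t$ is the empirical divergence of $g$, and $g$ is smoothed for the analysis. Here we keep $g$ unsmoothed and give $d_t$ its deterministic value $d(\alpha_t,\sigma_t)$, defined next.

**Definition 1.** Let $v^2=\delta\sigma_w^2$, and let $Z,B\sim\mathcal{CN}(0,1)$ and $W\sim\mathcal N(0,v^2)$ be independent. For real $\alpha$ and $\sigma\ge0$, put $Y=(|Z|+W)_+$, $P=\alpha Z+\sigma B$ and
$$R(\alpha,\sigma)^2=\mathbb E(Y-|P|)^2,\qquad d(\alpha,\sigma)=1-\mathbb E\frac{Y}{2|P|}.$$
The SE of (3), with $P$ evaluated at $(\alpha_t,\sigma_t)$, is
$$\alpha_{t+1}=\delta\theta_t\big(d_t\alpha_t+\mathbb E[\bar Zg(P,Y)]\big),\qquad\sigma_{t+1}^2=\delta\theta_t^2R(\alpha_t,\sigma_t)^2. \tag{4}$$
Its potential is
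$$L(\alpha,\sigma)=\big(R(\alpha,\sigma)-\sigma/\sqrt\delta\big)_+^2+\frac\mu2(\alpha^2+\sigma^2).$$

Our results are expressed through two quantities:
$$s^2\triangleq\frac{\delta^2\mu^2}{(\delta-2)^3}+\frac{4v^2}{\delta-2},\qquad \Lambda\triangleq\frac{\delta-2}{\big(s+\sqrt{s^2+2v^2}\big)^2}. \tag{5}$$
For fixed $\delta>2$, we have $s\asymp\mu+\sigma_w$ and $\Lambda\asymp s^{-2}$.

**Lemma 1 (the fixed point).** *Fix $\delta>2$. There is $c_0>0$ such that, for all small $s>0$, $L$ has a unique minimizer $(\alpha_*,\sigma_*)$ on $\mathcal U=[1-c_0,1+c_0]\times[0,c_0]$. Together with $\theta_*=\sigma_*/(\sqrt\delta R)$ and $\tau_*=\theta_*/(2-2\theta_*)$, it is a fixed point of the SE with $\mu_t=\mu$. As $s\to0$,*
$$1-\alpha_*=\frac{\delta\mu}{2(\delta-2)}+o(s),\qquad\sigma_*\sim s,\qquad R(\alpha_*,\sigma_*)\sim\frac{\sqrt\delta}2\,s.$$

We call $L_{\rm SE}\triangleq L(\alpha_*,\sigma_*)$ the SE prediction. If (3) converged with these parameters, its residuals would be $(1-\theta_*)(y_a-|p_a|)$, and $F/n$ would tend to $L_{\rm SE}$.

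## 3. Main results

Throughout, "with high probability" (w.h.p.) refers to $n\to\infty$ with $\delta,\mu,\sigma_w$ fixed. The proofs are in the appendices.

### 3.1 Accuracy of the state evolution

**Theorem 1 (error exponent).** *Consider model (1). For every $\delta>2$ and $\iota\in(0,1)$ there is $s_0>0$ such that, if $0<s\le s_0$, then w.h.p.*
$$e^{-(3+\iota)\Lambda}\ \le\ \frac1n\min_{\boldsymbol x\in\mathbb C^n}F(\boldsymbol x)-L_{\rm SE}\ \le\ e^{-(3-\iota)\Lambda}.$$

We make three remarks.

1. The prediction is correct to every order in $(\mu,\sigma_w)$, but it is exact at no small nonzero value. The lower bound applies to all vectors, so no other algorithm, initialization or continuation can remove the gap.

2. Without noise, (1) is exactly the model of [1], and the gap is
$$\exp\Big(-(3+o(1))\frac{(\delta-2)^4}{4\delta^2\mu^2}\Big).$$

3. Without regularization, put ${\rm SNR}=1/(\delta\sigma_w^2)$. The gap is
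$$\exp\Big(-\big(\tfrac32+o(1)\big)\big(\sqrt\delta-\sqrt2\big)^2\,{\rm SNR}\Big).$$
This formula uses the clipping in (1), which is absent from [1].

### 3.2 Noise sensitivity of the global minimizer

**Theorem 2 (global minimizer).** *In the setting of Theorem 1, w.h.p. every global minimizer $\boldsymbol x_{\rm opt}$ of (2) satisfies*
$$\Big|\min_{\vartheta}\frac1n\|\boldsymbol x_{\rm opt}-e^{{\rm i}\vartheta}\boldsymbol x_*\|_2^2-(1-\alpha_*)^2-\sigma_*^2\Big|\le e^{-(3/2-\iota)\Lambda}.$$

For $\mu=0$, Lemma 1 shows that this mean square error is $(1+o(1))\,4\sigma_w^2/(1-2/\delta)$. Thus the noise sensitivity formula of [1] holds for the optimization problem on the whole range $\delta>\delta_{\rm global}$.

### 3.3 The iterates of AMP.A

**Theorem 3 (non-convergence).** *In the setting of Theorem 1, let $\boldsymbol x^0$ be independent of $(\boldsymbol A,\boldsymbol w)$, with $\boldsymbol x_*^{\rm H}\boldsymbol x^0/n\to\alpha_0>0$ and $\|\boldsymbol x^0\|_2^2/n\to\alpha_0^2+\sigma_0^2$. Run (3) with any deterministic schedule for which the SE is well defined and $(\alpha_t,\sigma_t,\theta_t)\to(\alpha_*,\sigma_*,\theta_*)$. Then, for every sufficiently large fixed $t$, w.h.p.*
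$$\frac1n\|\boldsymbol x^{t+1}-\boldsymbol x^t\|_2^2\ge e^{-(2+\iota)\Lambda}\qquad\text{and}\qquad\frac{F(\boldsymbol x^t)-\min F}{n}\ge e^{-(2+\iota)\Lambda}.$$

The hypothesis holds, for example, when the SE starts at its fixed point. So on the branch that leads to $\boldsymbol x_*$, AMP.A solves (2) for no small $\mu>0$, even without noise. Its excess objective is also much larger than the gap in Theorem 1. This is consistent with the convergence theorems of [1], which concern $(\alpha_t,\sigma_t)$.

## 4. Intuition for the exponent

This section is heuristic. The Jacobian of $g(\cdot,Y)$ at $P$ has singular values $1$ and $|Y/|P|-1|$. The square of the second has a logarithmically divergent mean. A perturbation of size $\varepsilon$ cuts off the divergence at $|P|\approx\varepsilon$, and one iteration multiplies its squared norm by about
$$\frac2\delta+\Big(1-\frac2\delta\Big)\frac{\log(1/\varepsilon)}\Lambda.$$
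Perturbations therefore shrink until $\varepsilon\approx e^{-\Lambda}$. At that scale, about $\varepsilon^2m$ measurements have $|P|\le\varepsilon$, and their phases keep changing. Fixing one such phase in a wrong direction costs about $\varepsilon$, for a total of $\varepsilon^3m$.

The upper bound locks these phases and shows that the remaining iteration contracts. The lower bound shows that this cost is unavoidable. It combines Bolthausen's conditioning technique [4], Gaussian comparison after conditioning as in Celentano [5], and Stojnic's use of Gordon's inequality at the large deviation scale [14]. Gordon's inequality concerns real matrices, so we first pass to a real model. That step adapts Talagrand's positivity argument and Panchenko's observation that perturbed overlap matrices become symmetric [11,12].

## 5. Future work

Theorem 1 identifies the exponent for small parameters. The prefactor and the gap at moderate noise remain open. Our upper bound is an existence proof that uses $\boldsymbol x_*$ to hold $(\alpha,\sigma)$ fixed, and it would be useful to turn phase locking into a practical algorithm. It would also be interesting to let the SNR grow like $\log n$, where Section 4 suggests that AMP.A begins to converge.

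## Appendix A. Conventions and proof of Lemma 1

Constants may depend on $\delta$ and $\iota$. The symbols $o(\cdot)$, $O(\cdot)$ and $\sim$ refer to $s\to0$, while $o_n(1)$ refers to $n\to\infty$. We write $X\lesssim X'$ if $X\le e^{o(\Lambda)}X'$, which absorbs all powers of $s$ and $\Lambda$. The norm of a random variable is its $L^2$ norm. On $\mathbb C^m$ we use $\|\cdot\|_m=\|\cdot\|_2/\sqrt m$.

Put $b=\sigma/\sqrt\delta$, $g(P)=g(P,Y)$ and $f(P)=g(P)/R$. Call a family $(\alpha,\sigma)$ *admissible* if
$$1-\alpha=O(s),\qquad\sigma\sim s,\qquad R\sim\sqrt\delta\,s/2.$$
Then $b$ and $R-b$ are both of order $s$. We often use that $P$ has density at most $1/(\pi\sigma^2)$ given $(Z,Y)$, and that
$$|Y\phi-P|^2=(Y-|P|)^2+Y|P|\,|\phi-\hat P|^2\qquad\text{for }|\phi|=1. \tag{6}$$

**Proof of Lemma 1.** Put $a=1-\alpha$. To first order in $(a,\sigma,v)$, the variable $Y-|P|$ equals $a|Z|+W-\sigma\,{\rm Re}(B\bar Z)/|Z|$. It is dominated by $|aZ|+|W|+\sigma|B|$. Hence
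$$R^2\sim a^2+\sigma^2/2+v^2\qquad\text{as }(a,\sigma,v)\to0.$$
Since $\delta>2$, a small $c_0$ gives $L-\mu/2\ge c(a^2+\sigma^2)-\mu|a|$ on $\mathcal U$. Also $L(1,0)-\mu/2\le v^2$. So every point whose value is within $s^2$ of the minimum has $|a|+\sigma=O(s)$.

Rescale $(a,\sigma)$ by $s$, and take a subsequence on which $(\mu,v)/s\to(\bar\mu,\bar v)$. Then $(L-\mu/2)/s^2$ converges locally uniformly to
$$h^2-\bar\mu a,\qquad h=\sqrt{a^2+\sigma^2/2+\bar v^2}-\sigma/\sqrt\delta.$$
For fixed $a$, the minimum of $h^2$ is $(1-2/\delta)(a^2+\bar v^2)$, attained at $\sigma^2=4(a^2+\bar v^2)/(\delta-2)$. The unique minimizer is therefore $a=\delta\bar\mu/(2(\delta-2))$, $\sigma=1$. This gives the asymptotics.

The Hessian of $h^2$ at this point is positive definite. Indeed, $h$ is positive and convex. Its Hessian is singular only when $\bar v=0$, in the radial direction, along which $h$ has nonzero slope.

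The convergence also holds in $C^2$ near the minimizer. The Hessian of $R^2$ in $(\alpha,\sigma)$ is
$$2I-2\,\mathbb E\big[(Y/|P|)\,uu^{\rm T}\big],\qquad u=\big({\rm Im}(Z\bar P),{\rm Im}(B\bar P)\big)^{\rm T}/|P|.$$
It tends to ${\rm diag}(2,1)$, because $1/|P|$ is bounded in $L^{3/2}$. Uniqueness follows. We also obtain:

> **(G)** Points of $\mathcal U$ with $L\le L_{\rm SE}+o(s^2)$ are admissible and satisfy $L-L_{\rm SE}\ge c\,|(\alpha,\sigma)-(\alpha_*,\sigma_*)|^2$.

Finally, $\partial_\alpha R^2=-2\,\mathbb E[\bar Zg]$, and Stein's lemma gives $\partial_\sigma R^2=2\sigma d$. With $\theta=b/R$, the equation $\nabla L=0$ becomes
$$\mathbb E[\bar Zg]=\frac{\mu\alpha}{2(1-\theta)},\qquad\frac1{\delta\theta}=d+\frac\mu{2(1-\theta)}.$$
These are the fixed point equations. ∎

## Appendix B. The critical scale

Let $(\alpha,\sigma)$ be admissible. Build $P,P'$ from the same $(Z,Y)$ and from jointly circular Gaussians $B,B'$ with real correlation $1-x$. Define
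$$K_\nu(x)=\tfrac12\,\mathbb E\big[|f(P)-f(P')|^2;\ |P|,|P'|>\nu\big],\qquad K=K_0.$$
A Hermite expansion in $B$, conditional on $(Z,Y)$, gives
$$K(x)=1-\sum_{k\ge0}q_k(1-x)^k,\qquad q_k\ge0,\quad\sum_kq_k=1. \tag{7}$$
On $(0,1]$, the function $K$ is therefore increasing and concave, while
$$J(x)\triangleq K(x)/x=\sum_kq_k\sum_{j<k}(1-x)^j$$
is nonincreasing and convex. Also, $K(x)$ is the mean square error of predicting $f(P)$ from $(Z,Y)$ and a Gaussian component of $B$ of variance $1-x$.

**Lemma 2.** *If $x>0$ and $\max(\sqrt x,\nu)=e^{-(\ell+o(1))\Lambda}$ for a fixed $\ell>0$, then*
$$K_\nu(x)/x\to2/\delta+\ell(1-2/\delta).$$

**Proof.** Put $\varpi=\max(\sqrt x,\nu)$. Write $P=Q+U$ and $P'=Q-U$, where $U\sim\mathcal{CN}(0,\sigma^2x/2)$ is independent of $(Q,Y)$.

Given $Q=p$, the variable $Z$ is Gaussian with mean $(1+O(s))p$ and variance $(1+o(1))s^2$. Thus $\mathbb E[(Y-|p|)^2\mid Q=p]\le Cs^2(1+|p|^2)$. Uniformly for $|p|\le s^2$, this conditional expectation is asymptotic to
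$$\mathbb E(s|B|+W)_+^2=\frac{\big(s+\sqrt{s^2+2v^2}\big)^2}4=\frac{\delta-2}{4\Lambda}.$$
The first equality follows by integrating by parts with $\mathbb P(|B|>r)=e^{-r^2}$. On the same disc, the density of $Q$ tends to $1/\pi$. Polar integration gives
$$\mathbb E\big[(Y/|Q|-1)^2;\ |Q|>2\varpi\big]\to\ell(\delta-2)/2, \tag{8}$$
since the range $|Q|>s^2$ contributes only $O(s^2\log(1/s))$.

On the event $|P|,|P'|>\nu$,
$$|g(P)-g(P')|\le|U|\Big(2+\frac{4Y}{\max(|Q|,|U|,\nu)}\Big). \tag{9}$$
We split the expectation of the square of the left side into three parts.

- On $|Q|\le2\varpi$, integrating (9) first over $Q$ gives at most $Cs^2\,\mathbb E\big[|U|^2(1+\log_+(\sqrt x/|U|))\big]=o(\sigma^2x)$.
- On $|Q|>2\varpi$ and $|U|>\sqrt{sx}$, the contribution is $o(\sigma^2x)$ by (8), (9) and independence.
- On the remaining event, $|P|,|P'|>\nu$ and $g(P)-g(P')=2\nabla g(Q)U+O(\sqrt s\,Y|U|/|Q|)$. By the singular values of $\nabla g$ and (8), the contribution is $\sigma^2x\,(1+\ell(\delta-2)/2+o(1))$.

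Divide by $2R^2x$ and use $\sigma^2/R^2\to4/\delta$. ∎

By Lemma 2 and convexity, $J$ crosses $1$ at a unique point $\varepsilon^2$, and
$$\varepsilon=e^{-(1+o(1))\Lambda}.$$
Put $\kappa=J(\varepsilon^2/2)-1$. Lemma 2 gives $\kappa=o(1)$. For any fixed $\ell\in(0,1)$ and $x'=e^{-2\ell\Lambda}$, convexity gives $\kappa\ge\varepsilon^2(1-J(x'))/(2x')$. Letting $\ell\uparrow1$ shows that $1/\kappa\lesssim1$.

**Lemma 3.** *Let $\Psi(\rho)=\sqrt{K(\rho^2)}$ and $I=\lceil4/(\kappa^3\varepsilon)\rceil+1$. For small $s$:*

*(i) $\int_0^{\varepsilon^2}K(x)\,dx\ge(\frac12+\frac\kappa4)\varepsilon^4$.*

*(ii) Suppose that $1=\rho_0\ge\dots\ge\rho_I\ge0$ and*
$$|\rho_{i+1}-\Psi(\rho_i)|\le\kappa^3\varepsilon/4\qquad\text{for all }i<I. \tag{10}$$
*Then $\rho_{I-1}$ and $\rho_I$ lie within $\kappa^2\varepsilon$ of $\varepsilon$.*

**Proof.** The concave function $K(x)-x$ vanishes at $0$ and $\varepsilon^2$, and equals $\kappa\varepsilon^2/2$ at the midpoint. This proves (i). It also gives
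$$\rho-\Psi(\rho)\ge\tfrac\kappa2(\rho-\varepsilon)\quad(\rho\ge\varepsilon),\qquad\Psi(\rho)-\rho\ge\tfrac\kappa2(\varepsilon-\rho)\quad(\varepsilon/\sqrt2\le\rho\le\varepsilon).$$
Since $\Psi$ is increasing, induction shows that $\rho_i\ge(1-\kappa^2)\varepsilon$. While $\rho_i>(1+\kappa^2)\varepsilon$, each step decreases it by at least $\kappa^3\varepsilon/4$. This must stop by step $I-1$. ∎

## Appendix C. Two reductions

Rotate $\boldsymbol x_*$ to the first coordinate axis. Up to a global phase, $\boldsymbol x/\sqrt n=(\alpha,\sigma\boldsymbol\xi)$ with $\alpha,\sigma\ge0$ and $\|\boldsymbol\xi\|_2=1$. Then
$$F(\boldsymbol x)/n=\big\|\boldsymbol Y-|\alpha\boldsymbol Z+\sigma\boldsymbol{G\xi}|\big\|_m^2+\tfrac\mu2(\alpha^2+\sigma^2).$$
Here $\boldsymbol G$ is an independent $m\times(n-1)$ matrix of $\mathcal{CN}(0,1)$ entries. The pairs $(Z_a,Y_a)$ are i.i.d. copies of $(Z,Y)$, after a negligible rescaling of the noise. Define
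$$D(\alpha,\sigma)=\min_{\|\boldsymbol\xi\|_2=1}\big\|\boldsymbol Y-|\alpha\boldsymbol Z+\sigma\boldsymbol{G\xi}|\big\|_m.$$
Appendices D and E prove the following.

**Proposition 1.** *(a) For each fixed $(\alpha,\sigma)$, w.h.p. $D\ge R-b-o_n(1)$.*

*(b) For admissible $(\alpha,\sigma)$, fixed $\iota>0$ and small $s$, w.h.p.*
$$e^{-(3+\iota)\Lambda}\le D-(R-b)\le e^{-(3-\iota)\Lambda}.$$

### C.1 From complex to real matrices

Identify $\mathbb C^m$ with $\mathbb R^{2m}$. Let $\boldsymbol\Gamma$ be a real $2m\times2(n-1)$ matrix of i.i.d. $\mathcal N(0,\frac12)$ entries.

**Lemma 4.** *For any 1-Lipschitz functions $\Phi_n:\mathbb C^m\to\mathbb R$,*
$$n^{-1/2}\Big[\min_{\|\boldsymbol\xi\|_2=1}\Phi_n(\boldsymbol{G\xi})-\min_{\|\boldsymbol\xi\|_2=1}\Phi_n(\boldsymbol{\Gamma\xi})\Big]\to0\quad\text{in probability.}$$

**Proof.** Both minima concentrate, so it suffices to compare their means. By mollification we may assume that $\Phi_n$ is smooth.

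Let $Q_1,Q_2,\dots$ enumerate the functions ${\rm Re}(z^j\bar z^k)$ with $j+k\ge1$. Let $H_p$ be independent centered Gaussian processes on the sphere with covariances $Q_p(\boldsymbol\xi^{\rm H}\boldsymbol\xi')$. They are linear forms in $\boldsymbol\xi^{\otimes j}\otimes\bar{\boldsymbol\xi}^{\otimes k}$. For $\beta>0$, $\tau\in[0,1]$ and independent $u_p$ uniform on $[1,2]$, set
$$\mathcal Z_\tau=\int\exp\Big(-\beta\sqrt n\,\Phi_n\big(\sqrt\tau\,\boldsymbol{G\xi}+\sqrt{1-\tau}\,\boldsymbol{\Gamma\xi}\big)+n^{2/5}\sum_p2^{-p}u_pH_p(\boldsymbol\xi)\Big)d\boldsymbol\xi,$$
where $d\boldsymbol\xi$ is the uniform probability measure. The perturbation changes $\mathbb E\log\mathcal Z_\tau$ by $O(n^{4/5})$.

Let $\langle\cdot\rangle$ denote the Gibbs average, and let $z_{ll'}$ be the complex overlap of replicas $l,l'$. Viewed as real processes, $\boldsymbol{G\xi}$ and $\boldsymbol{\Gamma\xi}$ have cross-covariances that differ by $\frac12{\rm Im}\,z_{12}$ times an orthogonal matrix. Gaussian interpolation therefore gives
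$$\big|\partial_\tau\mathbb E\log\mathcal Z_\tau\big|\le C\beta^2n\,\mathbb E\langle|{\rm Im}\,z_{12}|\rangle. \tag{11}$$
We claim that $\mathbb E\langle|{\rm Im}\,z_{12}|\rangle\to0$ for each $\tau$, on average over $u$.

We use the standard derivation of the Ghirlanda–Guerra identities [11, Section 3.2]. Gaussian concentration gives ${\rm Var}(\log\mathcal Z_\tau)=O(n)$. Convexity in $u_p$ then gives $\mathbb E_u\mathbb E\langle|H_p-\mathbb E\langle H_p\rangle|\rangle=O(n^{1/4})$, which is negligible against $n^{2/5}$. Integration by parts yields, for every bounded function $\varphi$ of the overlaps of $k$ replicas,
$$k\,\mathbb E\langle\varphi\,Q_p(z_{1,k+1})\rangle-\mathbb E\langle\varphi\rangle\,\mathbb E\langle Q_p(z_{12})\rangle-\sum_{l=2}^k\mathbb E\langle\varphi\,Q_p(z_{1l})\rangle\to0\quad\text{in }L^1(du).$$

Suppose the claim fails. Choosing suitable $u=u(n)$ and a subsequence, we obtain a limiting overlap array that satisfies these identities exactly and has $\pi_0=\mathbb P(|{\rm Im}\,z_{12}|>\eta)>0$ for some $\eta>0$. By Stone–Weierstrass, the identities extend from the $Q_p$ to all bounded measurable functions invariant under conjugation.

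Let $\mathcal C_k$ be the event that $|{\rm Im}\,z_{ll'}|>\eta$ for all $l<l'\le k$. For each $l\le k$, the identities give
$$\mathbb P(\mathcal C_k,\ |{\rm Im}\,z_{l,k+1}|\le\eta)=(1-\pi_0)\,\mathbb P(\mathcal C_k)/k.$$
Hence $\mathbb P(\mathcal C_{k+1})\ge\pi_0\mathbb P(\mathcal C_k)>0$. So there are arbitrarily large families of unit vectors with this property.

By Ramsey's theorem, for any $N$ we can select $2N$ of them whose overlaps $z_{ll'}$, $l<l'$, lie in a set of diameter $\eta^2/100$. Let $\boldsymbol m_1,\boldsymbol m_2$ be the means of the first and last $N$. Then
$$0.99\,\eta\le|{\rm Im}\,\boldsymbol m_1^{\rm H}\boldsymbol m_2|\le\|\boldsymbol m_1-\boldsymbol m_2\|_2\le\sqrt{\eta^2/50+4/N},$$
which is false for large $N$. This proves the claim.

By (11), the two normalized free energies have the same asymptotics. A cap of radius $r$ has measure at least $(r/3)^{2n}$, and both matrices have expected norm $O(\sqrt n)$. So at each endpoint, $-\mathbb E\log\mathcal Z_\tau/(\beta n)$ is within $Cr+2\beta^{-1}\log(3/r)+o_n(1)$ of the normalized mean minimum. Let $\beta\to\infty$ and then $r\to0$. ∎

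Applying Lemma 4 conditionally on $(\boldsymbol Z,\boldsymbol Y)$, we may prove Proposition 1 with $\boldsymbol\Gamma$ in place of $\boldsymbol G$.

### C.2 Conditioning

Let $N_1,\dots,N_k$ be i.i.d. $\mathcal{CN}(0,1)$ and independent of $(Z,Y)$. Let $\mathcal F_j$ be generated by $Z,Y,N_1,\dots,N_j$. A *system* consists of complex random variables $\chi_1,\dots,\chi_k$, orthonormal for ${\rm Re}\,\mathbb E[\bar\chi\chi']$, with $\chi_j$ measurable with respect to $\mathcal F_{j-1}$. Boldface denotes the vector formed from $m$ i.i.d. copies of all these variables. Let $\Pi$ be the orthogonal projection onto the real span of the $\boldsymbol\chi_j$.

**Lemma 5.** *For any fixed system, there is a coupling and a random orthogonal matrix $\boldsymbol O$ such that*
$$\boldsymbol{\Gamma O}=[\boldsymbol c_1,\dots,\boldsymbol c_k,\ \Pi^\perp\tilde{\boldsymbol\Gamma}],\qquad\|\boldsymbol c_j-\boldsymbol N_j-\delta^{-1/2}\boldsymbol\chi_j\|_m\to0$$
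*in probability. The matrix $\tilde{\boldsymbol\Gamma}$ has i.i.d. $\mathcal N(0,\frac12)$ entries and is independent of $\boldsymbol Z,\boldsymbol Y$ and the $\boldsymbol N_j$. The analogous statement holds for $\boldsymbol G$, with complex inner products and spans and a unitary $\boldsymbol O$.*

**Proof.** Let $\boldsymbol e_j$ be the Euclidean Gram–Schmidt vectors of the $\boldsymbol\chi_j$, and let $\Pi_j$ project onto the first $j$ of them. Suppose that after $j-1$ steps the remaining block is $\Pi_{j-1}^\perp\boldsymbol\Gamma_{j-1}$, with $\boldsymbol\Gamma_{j-1}$ Gaussian and independent of the past. The vector $\boldsymbol e_j$ is already determined, so the block splits into independent parts:
$$\boldsymbol e_j(\boldsymbol e_j^{\rm T}\boldsymbol\Gamma_{j-1})+\Pi_j^\perp\boldsymbol\Gamma_{j-1}.$$
Rotate the columns so that the row in parentheses becomes $(r_j,0,\dots,0)$. Then $r_j^2/n\to1$. The second part can still be written as $\Pi_j^\perp[\boldsymbol N_j,\boldsymbol\Gamma_j]$ with fresh Gaussians. Hence $\boldsymbol c_j=r_j\boldsymbol e_j+\Pi_j^\perp\boldsymbol N_j$, and the law of large numbers gives the approximation. The complex case is identical. ∎

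## Appendix D. The lower bound

### D.1 Gordon's inequality

Let the matrix $\boldsymbol\Gamma$, the vectors $\boldsymbol B,\boldsymbol h$ and the scalar $\gamma$ have independent real $\mathcal N(0,\frac12)$ entries. Let $\boldsymbol\xi,\boldsymbol u$ range over compact sets of unit vectors, let $\boldsymbol r$ range over a compact set, and let $\psi$ be continuous. Gordon's inequality [7,15] states that, for every real $z$,
$$\mathbb P\Big(\min_{\boldsymbol\xi,\boldsymbol r}\max_{\boldsymbol u}\big[\boldsymbol u^{\rm T}\boldsymbol{\Gamma\xi}+\gamma+\psi(\boldsymbol r,\boldsymbol u)\big]\le z\Big)\le\mathbb P\Big(\min_{\boldsymbol\xi,\boldsymbol r}\max_{\boldsymbol u}\big[\boldsymbol u^{\rm T}\boldsymbol B+\boldsymbol h^{\rm T}\boldsymbol\xi+\psi(\boldsymbol r,\boldsymbol u)\big]\le z\Big).$$
Write a Euclidean distance as a maximum over $\boldsymbol u$. For a fixed projection $\Pi^\perp$, a compact set $T$ in its range and $c,\lambda\ge0$, we obtain
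$$\mathbb P\big(\exists\text{ unit }\boldsymbol\xi:\ c\Pi^\perp\boldsymbol{\Gamma\xi}\in T\big)\,\mathbb P(\gamma\le-\lambda\sqrt m)\le\mathbb P\Big({\rm dist}(c\Pi^\perp\boldsymbol B,T)\le c\big(\|\boldsymbol h\|_2-\lambda\sqrt m\big)\Big). \tag{12}$$
Taking $\Pi=0$ and $\lambda=0$ gives
$$\mathbb P(D\le z)\le2\,\mathbb P\big(\|\boldsymbol Y-|\boldsymbol P|\|_m\le z+\sigma\|\boldsymbol h\|_2/\sqrt m\big).$$
This proves Proposition 1(a).

### D.2 Choice of the system

Fix $\iota\in(0,\frac14)$, and put $\Delta=\varepsilon^{3+2\iota}$ and $\zeta=\varepsilon^{10}$. We show that $D>R-b+\Delta$ w.h.p. Since $\iota$ is arbitrary, this gives the lower bound in Proposition 1(b).

We build the system in $I$ stages, with $I$ as in Lemma 3 and $k_0=0$. Given its first $k_i$ elements, consider the variables
$$\mathbb E\Big[f\Big(\alpha Z+\sigma\sum_{j\le k_i}\omega_jN_j+\sigma\sqrt{1-|\omega|^2}\,B\Big)\Bigm|\mathcal F_{k_i}\Big],\qquad\omega\in\mathbb R^{k_i},\ |\omega|\le1.$$
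They form a compact subset of $L^2$. Append finitely many $\mathcal F_{k_i}$-measurable elements so that each of these variables is within $\zeta$ of $\mathcal S_{i+1}={\rm span}_{\mathbb R}(\chi_1,\dots,\chi_{k_{i+1}})$. The final length $k=k_I$ does not depend on $n$.

For $\omega$ in the unit ball of $\mathbb R^k$, define
$$\rho_i^2=1-\sum_{j\le k_i}\omega_j^2,\qquad\rho=\rho_I,\qquad V_0=\sum_j\omega_j\chi_j,$$
$$H=\alpha Z+\sigma\sum_j\omega_jN_j,\qquad P=H+\sigma\rho B,\qquad M_i=\mathbb E[f(P)\mid\mathcal F_{k_i}].$$
Since $\|f(P)-M_i\|=\Psi(\rho_i)$, the construction gives
$$\big|{\rm dist}(f(P),\mathcal S_{i+1})-\Psi(\rho_i)\big|\le\zeta\qquad(i<I). \tag{13}$$

Apply Lemma 5 and take a finite $\zeta$-net of the pairs $(\omega,\rho)$. It suffices to show that, for each fixed $\omega$, the event
$$\mathcal E=\Big\{\exists\text{ unit }\boldsymbol\xi:\ \big\|\boldsymbol Y-|\boldsymbol H+b\boldsymbol V_0+\sigma\rho\,\Pi^\perp\tilde{\boldsymbol\Gamma}\boldsymbol\xi|\big\|_m\le R-b+2\Delta\Big\}$$
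has vanishing probability.

Put $\eta=\|\boldsymbol h\|_2/\sqrt m-\delta^{-1/2}$. Let $\mathcal A_\lambda$ be the event that $\|\Pi\boldsymbol B\|_m\le\zeta$ and some $\boldsymbol r$ satisfies
$$\Pi\boldsymbol r=0,\qquad\|\boldsymbol r\|_m\le\rho\big(b+\sigma(\eta-\lambda)\big),\qquad\big\|\boldsymbol Y-|\boldsymbol P+b\boldsymbol V_0+\boldsymbol r|\big\|_m\le R-b+3\Delta. \tag{14}$$
Apply (12) conditionally on $\mathcal D=(\boldsymbol Z,\boldsymbol Y,\boldsymbol N_1,\dots,\boldsymbol N_k)$. The event on its right side is independent of $\Pi\boldsymbol B$. For large $n$, requiring $\|\Pi\boldsymbol B\|_m\le\zeta$ therefore costs at most a factor of two. Hence
$$\mathbb P(\mathcal E\mid\mathcal D)\,\mathbb P(\gamma\le-\lambda\sqrt m)\le2\,\mathbb P(\mathcal A_\lambda\mid\mathcal D). \tag{15}$$

### D.3 The case where (10) fails

Take $\lambda=0$. We work on $\mathcal A_0$, intersected with a high probability event on which $\eta$ and the finitely many empirical averages below are close to their limits.

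Put $\boldsymbol V=\boldsymbol V_0+\boldsymbol r/b$. Let $\boldsymbol\phi$ be the phase of $\boldsymbol P+b\boldsymbol V$, and let $\boldsymbol S=\boldsymbol{Y\phi}-\boldsymbol P$, with products taken entrywise. By (14) and (6),
$$\|\boldsymbol V\|_m\le1+\zeta,\qquad\|\boldsymbol S-b\boldsymbol V\|_m\le R-b+3\Delta,\qquad\|\boldsymbol S\|_m\ge\|g(\boldsymbol P)\|_m\ge R-\zeta.$$
The triangle inequality forces $\|\boldsymbol S\|_m=R+O(\Delta)$ and $\|\boldsymbol V\|_m=1+O(\Delta/b)$. Expanding the squares gives
$$\|\boldsymbol S/R-\boldsymbol V\|_m^2\lesssim\Delta,\qquad\big|\|\boldsymbol r/b\|_m^2-\rho^2\big|\lesssim\Delta. \tag{16}$$

By (6), we also have $m^{-1}\sum_aY_a|P_a||\phi_a-\hat P_a|^2\lesssim\Delta$. Split the indices according to whether $|P_a|>\Delta^{1/3}Y_a$. Then
$$\|\boldsymbol S-g(\boldsymbol P)\|_m^2=\frac1m\sum_aY_a^2|\phi_a-\hat P_a|^2\lesssim\Delta^{2/3}+\mathbb E\big[Y^2;\ |P|\le\Delta^{1/3}Y\big]\lesssim\Delta^{2/3}.$$
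Thus $\|f(\boldsymbol P)-\boldsymbol V\|_m\lesssim\Delta^{1/3}$.

Now compare the distances of these two vectors from the span of $\boldsymbol\chi_1,\dots,\boldsymbol\chi_{k_{i+1}}$. By (13) and (16), for every $i<I$,
$$|\rho_{i+1}-\Psi(\rho_i)|\lesssim\Delta^{1/3}=\varepsilon^{1+2\iota/3}.$$
Since $1/\kappa\lesssim1$, this implies (10) for small $s$, a contradiction. Hence $\mathbb P(\mathcal A_0)\to0$, and (15) gives $\mathbb P(\mathcal E)\to0$.

### D.4 The case where (10) holds

By Lemma 3, both $\rho$ and $\rho_{I-1}$ equal $\varepsilon(1+O(\kappa^2))$. Take $\lambda=\varepsilon^{1+\iota}$ and $M=M_{I-1}$. Define the centered variable
$$X=\frac{(Y-|P|)^2-\mathbb E[(Y-|P|)^2\mid\mathcal F_k]+2\sigma\rho R\,{\rm Re}(\bar MB)}{2\sigma\rho^2R}.$$

*Variance.* Realize $\rho B$ as a complex Brownian motion at time $\rho^2$. The gradient of $(Y-|p|)^2$ is $-2g(p)$. So the Clark–Ocone integrand of the numerator is $2\sigma R$ times the difference between $M$ and the current conditional mean of $f(P)$. When time $x$ remains, this difference has squared norm $K(\rho_{I-1}^2)-K(x)$. Each real coordinate of the motion has variance rate $\frac12$. By Lemma 3(i),
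$$\mathbb EX^2=\frac1{2\rho^4}\int_0^{\rho^2}\big(K(\rho_{I-1}^2)-K(x)\big)\,dx\le\frac14-\frac\kappa8+O(\kappa^2). \tag{17}$$
This strict improvement on $\frac14$ is what produces the gap.

*Exponential moments.* The variables $Y,H,B$ and $RM$ have bounded sub-Gaussian norms. Hence $|X|\lesssim\Xi/\varepsilon$, where $\Xi$ has bounded sub-exponential norm. On $\{\Xi\le\Lambda^2\}$ we have $\lambda|X|\lesssim\varepsilon^\iota$, so $\lambda|X|=o(\kappa)$. The complementary event contributes at most $\varepsilon^{-3}e^{-c\Lambda^2}=o(\kappa)$ to $\mathbb E[X^2e^{2\lambda|X|}]$. Using $e^z\le1+z+\frac12z^2e^{|z|}$ and (17), we get
$$\mathbb Ee^{-2\lambda X}\le\exp\big(\lambda^2(\tfrac12-\tfrac\kappa8)\big). \tag{18}$$
Also $\eta\le\frac{\sqrt\delta}2(\|\boldsymbol h\|_2^2/m-1/\delta)$. The chi-square moment generating function gives
$$\mathbb Ee^{2\lambda m\eta}\le\exp\big(m\lambda^2(\tfrac12+O(\lambda)+o_n(1))\big). \tag{19}$$

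*The event $\mathcal A_\lambda$.* Let $\mathcal G$ be the $\mathcal D$-measurable event on which:

- $\|\boldsymbol V_0\|_m^2$ is within $\zeta$ of $1-\rho^2$;
- the empirical mean of $\mathbb E[(Y-|P|)^2\mid\mathcal F_k]$ is within $\zeta$ of $R^2$;
- $\|\boldsymbol M\|_m\le2$ and $\|\Pi^\perp\boldsymbol M\|_m\le2\zeta$.

This event holds w.h.p. The further conditions $|\eta|\le2\lambda$ and $\|\boldsymbol B\|_m\le2$ fail with probability at most $e^{-3m\lambda^2}$ for large $n$.

Assume all these conditions and $\mathcal A_\lambda$. Since $\boldsymbol r\perp\boldsymbol V_0$ and $\rho^2\lambda^2=o(\Delta)$, (14) gives
$$\|b\boldsymbol V_0+\boldsymbol r\|_m\le b+\sigma\rho^2(\eta-\lambda)+O(\Delta).$$
By the triangle inequality and the last part of (14),
$$\|\boldsymbol Y-|\boldsymbol P|\|_m^2\le R^2+2\sigma\rho^2R(\eta-\lambda)+O(\Delta).$$
Moreover, $|{\rm Re}\,\boldsymbol M^{\rm H}\boldsymbol B|/m\le6\zeta$ and $\Delta/(\sigma\rho^2R)=o(\kappa\lambda)$. It follows that
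$$\eta-\frac1m\sum_aX_a\ge\lambda(1-o(\kappa)).$$
The $X_a$ are i.i.d. and independent of $\eta$. Chernoff's bound with (18) and (19) gives
$$\mathbb P(\mathcal A_\lambda\cap\mathcal G)\le e^{-m\lambda^2(1+\kappa/10)}+e^{-3m\lambda^2}.$$
On the other hand, $\mathbb P(\gamma\le-\lambda\sqrt m)=e^{-m\lambda^2(1+o_n(1))}$. Integrating (15) over $\mathcal G$ proves that $\mathbb P(\mathcal E)\to0$. ∎

## Appendix E. The upper bound

Fix $\iota\in(0,\frac14)$ and put $\nu=\varepsilon^{1-\iota}$. We build a system recursively, starting from $V^0=\chi_1=1$. Given $V^{t-1}=\sum_j\omega_j\chi_j$, put
$$P^t=\alpha Z+\sigma\sum_j\omega_jN_j,\qquad S^t=Y\phi^t-P^t,\qquad V^t=S^t/\|S^t\|.$$
The phase $\phi^t$ is specified below. If $V^t$ is outside the current span, append its normalized orthogonal part to the system.

Lemma 5 and the law of large numbers show that, for every fixed $t$, w.h.p.
$$D\le\|Y\phi^t-P^{t+1}-bV^t\|+o_n(1)\le\|S^t\|-b+\|P^{t+1}-P^t\|+o_n(1). \tag{20}$$
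Define $x_t=\frac12\|V^t-V^{t-1}\|^2$. The Gaussian parts of $P^t$ and $P^{t+1}$ have real correlation $1-x_t$.

*First stage.* Take $\phi^t=\hat P^t$. Phase symmetry gives $\mathbb Ef(P)=0$, so $x_1=1$. Also $x_{t+1}=K(x_t)$. Thus $x_t\downarrow\varepsilon^2$, and we can choose $t_0$ with $x_{t_0}\le2\varepsilon^2$.

*Second stage.* For $t_0<t\le t_1=t_0+\lceil\Lambda^2\rceil$, let
$$\mathcal L_t=\Big\{\min_{t_0\le l\le t}|P^l|\le\nu\Big\}.$$
On $\mathcal L_t$, lock the phase by setting $\phi^t=\phi^{t-1}$. Elsewhere set $\phi^t=\hat P^t$. A union bound gives $\mathbb E[1+Y;\ \mathcal L_{t_1}]\lesssim\nu^2$.

Off $\mathcal L_t$, we have $S^t-S^{t-1}=g(P^t)-g(P^{t-1})$, and both arguments have modulus greater than $\nu$. On $\mathcal L_t$, the difference is $P^{t-1}-P^t$. By (6), every $\|S^t\|$ is at least $R$, so $\|V^t-V^{t-1}\|\le\|S^t-S^{t-1}\|/R$. Therefore
$$x_t\le K_\nu(x_{t-1})+Cx_{t-1}\sqrt{\mathbb P(\mathcal L_t)}.$$
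Lemma 2 with $\ell=1-\iota$ applies uniformly for $x_{t-1}\le\nu^2$. By induction, $x_t\le(1-c)x_{t-1}$ for a constant $c>0$. In particular, $x_{t_1}\le\varepsilon^8$.

*Cost of locking.* The sum $\sum_{t_0\le l<t_1}|P^{l+1}-P^l|$ has sub-Gaussian norm $O(\varepsilon)$. So $|P^{t_1}|\le2\nu$ on $\mathcal L_{t_1}$, outside an event of probability at most $\varepsilon^{10}$. By (6),
$$\|S^{t_1}\|^2-R^2\le4\,\mathbb E\big[Y|P^{t_1}|;\ \mathcal L_{t_1}\big]\lesssim\nu^3.$$
Now (20) gives $D-(R-b)\lesssim\varepsilon^{3-3\iota}$ w.h.p. Since $\iota$ is arbitrary, Proposition 1 is proved. ∎

## Appendix F. Proofs of Theorems 1 and 2

*Localization.* We first show that every global minimizer has $(\alpha,\sigma)\in\mathcal U$. Comparison with $\boldsymbol x_*$ shows that w.h.p. it satisfies
$$\big\||\boldsymbol Z|-|\alpha\boldsymbol Z+\sigma\boldsymbol{G\xi}|\big\|_m\le r,\qquad r=C\sqrt s.$$
The smallest singular value of $\boldsymbol A$ stays bounded away from zero, so $\boldsymbol x/\sqrt n$ lies in a fixed ball. Take an $r$-net of that ball with at most $(C/r)^{2n}$ points.

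Fix $c>0$. At a net point with $\sigma\ge c$, the $m$ amplitudes are independent given $\boldsymbol Z$ and have densities at most $C/c$. They lie within $Cr$ of $|\boldsymbol Z|$ with probability at most $(C'r/c)^m$. Since $\delta>2$, the union bound tends to zero when $r$ is small.

Thus $\sigma\le2c$, and then $|1-\alpha|\le C(c+r)$. A small $c$ places the minimizer in $\mathcal U$.

*Theorem 1.* We now have, w.h.p.,
$$\frac1n\min F=\min_{\mathcal U}\Big[D^2+\frac\mu2(\alpha^2+\sigma^2)\Big].$$
For the upper bound, apply Proposition 1(b) at $(\alpha_*,\sigma_*)$.

For the lower bound, $D$ is w.h.p. Lipschitz with a bounded constant. It therefore suffices to consider a finite net of $\mathcal U$ with mesh $e^{-10\Lambda}$. At points with $L>L_{\rm SE}+e^{-\Lambda}$, use Proposition 1(a). The other points are admissible by (G). Proposition 1(b) holds for every admissible family, and hence uniformly over these points. At each of them it gives
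$$D^2+\frac\mu2(\alpha^2+\sigma^2)\ge L_{\rm SE}+2(R-b)e^{-(3+\iota/2)\Lambda}.$$
Since $R-b\asymp s$, the theorem follows. ∎

*Theorem 2.* By the same Lipschitz property, Proposition 1(a) holds uniformly on $\mathcal U$. The parameters of any global minimizer therefore satisfy
$$L(\alpha,\sigma)\le\frac1n\min F+o_n(1)\le L_{\rm SE}+2e^{-(3-\iota)\Lambda}.$$
By (G), they lie within $Ce^{-(3-\iota)\Lambda/2}$ of $(\alpha_*,\sigma_*)$. The mean square error up to phase equals $(1-\alpha)^2+\sigma^2$, which proves the claim. ∎

## Appendix G. Proof of Theorem 3

*Joint law of the iterates.* Use the complex form of Lemma 5. Set aside the column of $\boldsymbol G$ in the direction of the part of $\boldsymbol x^0$ orthogonal to $\boldsymbol x_*$. Call it $\boldsymbol N_0$, and include $N_0$ in $\mathcal F_0$.

Put $\omega^0=(\sigma_0,0,\dots)$ and $P^t=\alpha_tZ+\sum_{j\ge0}\omega_j^tN_j$. Obtain the $\chi_j$ by Gram–Schmidt from $g(P^0),g(P^1),\dots$, and set
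$$\omega_0^{t+1}=0,\qquad\omega_j^{t+1}=\sqrt\delta\,\theta_t\,\mathbb E[\bar\chi_jg(P^t)]\quad(j\ge1).$$
We claim that, up to vanishing errors, $\boldsymbol x^t/\sqrt n$ has coordinates $(\alpha_t,\omega^t,0)$ in the basis of Lemma 5, and $\sqrt\delta\,\boldsymbol p^t=\boldsymbol P^t$.

Assume this at time $t$. The function $g$ has linear growth and is continuous away from $p=0$, so the approximation passes through $g$. By Lemma 5, coordinate $j$ of $\boldsymbol A^{\rm H}g(\boldsymbol p^t,\boldsymbol y)/\sqrt n$ tends to
$$\mathbb E[\bar N_jg(P^t)]+\delta^{-1/2}\,\mathbb E[\bar\chi_jg(P^t)],$$
where $\chi_0=0$. The first term equals $-d_t\omega_j^t$ by Stein's lemma, so it cancels in (3). The block containing $\Pi^\perp$ contributes $o_n(1)$, and the signal coordinate follows (4). Finally, Lemma 5 gives $\sqrt\delta\,\boldsymbol{Ax}^{t+1}=\boldsymbol P^{t+1}+\theta_tg(\boldsymbol P^t)+o_n(1)$. This closes the induction.

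*Non-convergence.* Let $r_t$ be the correlation between the Gaussian parts of $P^t$ and $P^{t+1}$. It is real, by induction and conjugation symmetry. From now on, evaluate $K,f,b$ at $(\alpha_*,\sigma_*)$. By (7) and $L^2$ continuity in the parameters,
$$r_{t+1}-\sum_kq_kr_t^k\to0\qquad(t\to\infty). \tag{21}$$
Likewise, the limit of $F(\boldsymbol x^{t+1})/n$ differs from $\Theta(r_t)$ by a term that vanishes as $t\to\infty$, where
$$\Theta(r)=\big\|Y-|P+bf(P')|\big\|^2+\frac\mu2(\alpha_*^2+\sigma_*^2)$$
and the Gaussian parts of $P,P'$ have correlation $r$.

The function $\Theta$ is continuous and $\Theta(1)=L_{\rm SE}$. The lower bound in Theorem 1 therefore forces $\limsup r_t<1$. Since $q_0=1-K(1)>0$, (21) also gives $\liminf r_t>-1$.

So $\varrho=\limsup|r_t|$ is less than $1$, and (21) gives $K(1-\varrho)\le1-\varrho$. Hence $1-\varrho\ge\varepsilon^2$. The limit of $\|\boldsymbol x^{t+1}-\boldsymbol x^t\|_2^2/n$ equals $2\sigma_*^2(1-r_t)$ up to a term that vanishes as $t\to\infty$. This proves the first inequality.

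*Excess objective.* Let $\phi$ be the phase of $P+bf(P')$, and put $S=Y\phi-P$. Then $\|S\|\ge R$ and
$$\big\|Y-|P+bf(P')|\big\|^2=(\|S\|-b)^2+b\|S\|\,\Big\|\frac S{\|S\|}-f(P')\Big\|^2.$$
Since $R/b\to\delta/2$, it follows that $\Theta(r)-L_{\rm SE}\ge c\|S-g(P')\|^2$.

The component of $g(P')-S=Y(\hat P'-\phi)+P-P'$ along $\hat P'$ is at least the component of $P-P'$. The variable $P-P'$ is $\mathcal{CN}(0,2\sigma_*^2(1-r))$ and independent of $Z$, while $\hat P'\to\hat Z$ in probability as $s\to0$. So the positive part of that component has mean square $(\frac12+o(1))\sigma_*^2(1-r)$, uniformly in $r$. Therefore
$$\liminf_{t\to\infty}\Theta(r_t)-L_{\rm SE}\ge c\,\sigma_*^2\varepsilon^2=e^{-(2+o(1))\Lambda}.$$
Subtracting the upper bound of Theorem 1 proves the second inequality. ∎
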